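# Order-Optimal Computation–Communication Tradeoff for Multi-User Linearly-Separable Computing over a Fixed Field with Many Subfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-user linearly-separable computing problem of Khalesi and Elia, $N$ servers deliver to $K$ users linear combinations of $L$ subfunctions over a field of size $q$. Each subfunction is computed by at most $\gamma N$ servers, and a user receives $\Delta$ symbols on average. Khalesi and Elia placed the optimal $\gamma$ between $H_q^{-1}(\log_q(L)/N)$ and $\gamma_0=H_q^{-1}(K/N)$, and reached $\gamma_0$ asymptotically with $\Delta=O(\sqrt{\log N})$.

This work bounds the tradeoff from both sides, for linear schemes, fixed $q$, fixed $K/N\in(0,1)$ and worst-case demands. Let $\theta=1-q\gamma_0/(q-1)$. When $L/\log N\to\infty$, the optimal computation cost at any fixed $\Delta\ge1$ is asymptotically $\gamma_0+\Theta(\theta^{2\Delta})$. When $L\ge N$, the least communication needed for computation cost $\gamma_0+\epsilon$ is
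$$\Delta=\frac{\ln(1/\epsilon)}{2\ln(1/\theta)}+O(1),$$
uniformly for $\epsilon\le 1$ down to a constant multiple of $\sqrt{\ln N/N}$. The scheme uses one decoding matrix for all demands. The converse holds for almost all demands, even if the decoding matrix is adapted to them. The bounds extend to any fixed number $T$ of shots, with $\gamma_0=H_{q^T}^{-1}(K/(NT))$.

**Index Terms:** Distributed computing, linearly separable functions, sparse matrix factorization, covering codes, low-density parity-check codes, Rényi divergence.

## I. Introduction

A distributed computing system can often save communication by repeating computations at several servers [2]. This work studies the rate of that exchange in the multi-user model of Khalesi and Elia [1].

*a) Preliminary description of setting:* Each of $K$ users requests a linear combination of $L$ computationally expensive subfunctions. The coefficients form a $K\times L$ matrix $\mathbf F$ over a finite field. A scheme with $N$ servers is a factorization $\mathbf F=\mathbf{DE}$. The computation cost $\gamma$ is the largest column weight of $\mathbf E$ divided by $N$. The communication cost $\Delta$ is the average row weight of $\mathbf D$.

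*b) Brief summary of earlier work:* By viewing $\mathbf D$ as a parity-check matrix, Khalesi and Elia showed [1, Theorems 2 and 3] that, for large $N$ and $L$ distinct columns, the optimal cost satisfies
$$H_q^{-1}\!\Big(\frac{\log_qL}{N}\Big)\le\gamma\le H_q^{-1}\!\Big(\frac KN\Big)+o(1).\tag{1}$$
They attained the upper bound with $\Delta=O(\sqrt{\log N})$, using a direct sum of short covering codes. With components of length $n$, such a sum has $\Delta\le n$ and guarantees an excess of $O(\log n/n)$ over $H_q^{-1}(K/N)$ (cf. [6]). Their theorems give no matching lower bound on $\Delta$.

Later work studies the number of servers or transmissions under per-server constraints [3], [4], and secrecy [5]. The finite-field converse in [4] counts sparse factorizations.

Sparse codes have also been studied near other information-theoretic limits. For channel coding, Gallager [7] and Sason and Urbanke [8] bound the gap to capacity in terms of the parity-check weights. Sparse codes can approach the rate–distortion bound [9]–[11]. Lower bounds on their gap to that bound appear in [12], [13] for sparse generator matrices, and in Chandar's thesis [11] for binary sparse parity-check matrices. The complexity of computing the covering radius of a sparse code is studied in [14]. We know of no earlier bounds that determine the optimal excess covering radius at a given parity-check density up to a constant factor.

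*c) Brief summary of the approach:* Gallager's argument shows that the syndrome of typical noise is far from uniform. Coset leaders need not be typical, so a covering converse needs more. We prove an analogue of Gallager's bound for a Rényi divergence of order below one, valid for every matrix.

For achievability, we first construct a sparse code with small *average* coset weight. One extra symbol per user then converts this average into a worst-case guarantee.

*d) Highlights of contributions:* Throughout, the schemes are linear, and $q$, $K/N$ and the number of shots are fixed.

- Theorem 1 bounds the worst-case excess $\gamma-H_q^{-1}(K/N)$ above and below by constant multiples of $\theta^{2\Delta}$, with explicit finite-size error terms. For fixed $\Delta$, these terms vanish when $L/\log N\to\infty$.
- Corollary 1 shows that, for worst-case demands and $L/N\to\infty$, the interval (1) closes at its upper end. For $L\ge N$ and $\epsilon$ at least a constant multiple of $\sqrt{\ln N/N}$, it gives the communication needed for excess $\epsilon$ within an additive constant.
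- Proposition 1 shows that, when $L$ is exponential in $N$, regular low-density parity-check matrices need asymptotically at least twice the optimal communication.
- Theorem 2 treats $T$ shots. For $L/N\to\infty$ and $\Delta\to\infty$, it replaces the bound $TH_q^{-1}(K/(NT))$ of [1, Theorem 4] by the exact worst-case limit.

### A. Paper Organization

Sections II and III give the model and its matrix formulation. Section IV presents the single-shot results, Section V the multi-shot result, and Section VI the conclusions. The main proofs are in the appendices.

**Notations:** We write $\mathbb F=\mathrm{GF}(q)$ and $[n]=\{1,\dots,n\}$. The number of nonzero entries of a vector or matrix is $\omega(\cdot)$. A vector $\mathbf x\in\mathbb F^{nT}$ consists of $n$ blocks of length $T$, and $\|\mathbf x\|$ is its number of nonzero blocks. The $Q$-ary entropy function is
$$H_Q(x)=x\log_Q(Q-1)-x\log_Qx-(1-x)\log_Q(1-x),$$
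with inverse taken on $[0,1-1/Q]$. We fix a nontrivial additive character $\psi$ of $\mathbb F$. The symbol $\mathbb E_{\mathbf s}$ denotes the average over a uniform syndrome.

## II. System Model

We use the model of [1], with $K$ users, $N\ge2$ servers, $L$ subfunctions and $T$ shots.

### A. Phases

User $k$ first announces its demand $\sum_\ell f_{k,\ell}W_\ell$, where $W_\ell\in\mathbb F$ is the output of subfunction $\ell$. A master node then assigns subfunction $\ell$ to a set $\mathcal W_\ell\subseteq[N]$ of servers. In shot $t$, server $n$ sends a linear combination $z_{n,t}=\sum_\ell e_{n,\ell,t}W_\ell$ of its own outputs to a set $\mathcal T_{n,t}$ of users. Finally, user $k$ forms a combination $\sum_{n,t}d_{k,n,t}z_{n,t}$ of the symbols it received. This must equal its demand for all values of the outputs.

### B. Computation and Communication Costs

The two costs are
$$\gamma=\frac1N\max_\ell|\mathcal W_\ell|,\qquad \Delta=\frac1K\sum_{n,t}|\mathcal T_{n,t}|.$$
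The normalized communication cost of [1] is $\delta=\Delta/N$.

We allow idle servers. If every server must be active, each idle one can be given a subfunction whose output is unused. Spreading these assignments evenly adds at most $1/L+1/N$ to $\gamma$.

## III. Problem Formulation

Collect the coefficients into $\mathbf F\in\mathbb F^{K\times L}$, $\mathbf D\in\mathbb F^{K\times NT}$ and $\mathbf E\in\mathbb F^{NT\times L}$, with the $T$ shots of each server forming a block. Decoding is correct exactly when $\mathbf{DE}=\mathbf F$. For a budget $\Delta\ge1$, define
$$\gamma^*(\mathbf F,\Delta)=\min_{\substack{\mathbf{DE}=\mathbf F\\ \omega(\mathbf D)\le\Delta K}}\ \max_\ell\frac{\|\mathbf E(:,\ell)\|}{N},\qquad \gamma^*(\Delta)=\max_{\mathbf F}\gamma^*(\mathbf F,\Delta).$$
Replacing a repeated column of $\mathbf F$ by a new one cannot reduce the cost. Thus, for $L\le q^K$, requiring distinct columns does not change $\gamma^*(\Delta)$.

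The *coset weight* of a syndrome $\mathbf s$ is
$$\kappa_{\mathbf D}(\mathbf s)=\min\{\|\mathbf e\|:\mathbf{De}=\mathbf s\},$$
with $\min\emptyset=\infty$. For a given $\mathbf D$, the best computation cost is $\max_\ell\kappa_{\mathbf D}(\mathbf F(:,\ell))/N$ (cf. [1, Theorem 1]). We call $\max_{\mathbf s}\kappa_{\mathbf D}(\mathbf s)$ the covering radius of $\mathbf D$.

We assume that $R=K/N$ lies in a fixed compact subset of $(0,T)$, and put
$$Q=q^T,\qquad\gamma_0=H_Q^{-1}(R/T),\qquad\theta=1-\frac{Q\gamma_0}{Q-1}\in(0,1).\tag{2}$$
All constants, including those in $O(\cdot)$, depend only on $q$, $T$ and this compact set.

## IV. Computation and Communication Costs for the Single-Shot Setting

In this section $T=1$, so $\gamma_0=H_q^{-1}(K/N)$ and $\theta=1-q\gamma_0/(q-1)$.

### A. Bounds on the Optimal Tradeoff

**Theorem 1.** *Fix $q$, and let $K/N$ lie in a fixed compact subset of $(0,1)$. There are constants $c,C>0$ such that, for all $N\ge2$, $L\ge1$ and $\Delta\ge1$,*
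$$c\,\theta^{2\Delta}-C\,\frac{\min\{\Delta\ln N,\,N\}}{L}\ \le\ \gamma^*(\Delta)-\gamma_0\ \le\ C\,\theta^{2\Delta}+C\sqrt{\frac{\ln N}{N}}.\tag{3}$$
*The lower bound also holds with $\gamma^*(\mathbf F,\Delta)$ in place of $\gamma^*(\Delta)$, for all but a fraction $e^{-N}$ of the matrices $\mathbf F$. The upper bound is achieved by a matrix $\mathbf D$ that does not depend on $\mathbf F$ or $L$ and has at most $\Delta$ nonzero entries in every row.*

*Proof.* The converse is proved in Appendices A and B, and achievability in Appendices C and D. ∎

Let $\Delta^*(\epsilon)$ be the least $\Delta\ge1$ for which $\gamma^*(\Delta)\le\gamma_0+\epsilon$.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

1. *If $N\to\infty$ and $L/N\to\infty$, then $\gamma^*(\Delta_N)-\gamma_0\to0$ if and only if $\Delta_N\to\infty$.*
2. *There is a constant $C'$ such that, for $L\ge N$ and $C'\sqrt{\ln N/N}\le\epsilon\le1$,*
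$$\Delta^*(\epsilon)=\frac{\ln(1/\epsilon)}{2\ln(1/\theta)}+O(1).$$

*Proof.* Part 1 is immediate from (3).

For part 2, take $C'\ge\max\{1,2C\}$. Then any $\Delta\ge1$ with $C\theta^{2\Delta}\le\epsilon/2$ suffices. In the other direction, define $\Delta_1$ by $c\theta^{2\Delta_1}=3\epsilon$. We claim that $\Delta^*(\epsilon)>\Delta_1$, which is clear if $\Delta_1<1$. Otherwise $\Delta_1=O(\ln N)$, so the error term on the left of (3) is $O(\ln^2N/N)$. This is at most $\epsilon$ when $C'$ is large enough. Hence $\gamma^*(\Delta_1)\ge\gamma_0+2\epsilon$, and the claim follows by monotonicity. ∎

### B. The Role of Servers That Reach Many Users

In the scheme of Theorem 1, a few servers transmit to many users. Such servers are necessary in the main regime of [1], where $\log_q(L)/N$ is a positive constant.

**Proposition 1.** *Fix $R\in(0,1)$, $\lambda\in(0,R]$ and integers $\Delta,t\ge1$. Let $L\ge q^{\lambda N}$ and $N\to\infty$. For all but a vanishing fraction of the matrices $\mathbf F$, every single-shot scheme with communication cost at most $\Delta$ in which each server reaches at most $t$ users has*
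$$\gamma\ge\gamma_0+\frac{c'\lambda\,\theta^{\Delta}}{\Delta^2t},$$
*where $c'>0$ depends only on $q$ and $R$.*

*Proof.* See Appendix E. ∎

### C. Discussing the Results of the Current Section

For excess $\epsilon$, direct sums of covering codes guarantee $\Delta=O(\epsilon^{-1}\log(1/\epsilon))$. Corollary 1 shows that the optimum is logarithmic in $1/\epsilon$. At the budget $\Delta=\sqrt{\log_qN}$ used in [1], and for $L\ge N$, the optimal worst-case excess is $\exp(-\Theta(\sqrt{\log N}))$.

For example, take $q=2$ and $K/N=1/2$. Then $\gamma_0\approx0.110$ and $\theta\approx0.780$. On average, each halving of the excess costs about $1.39$ symbols per user.

A regular parity-check matrix has column weight $t=R\Delta$. In the setting of Proposition 1 it therefore needs $\Delta\ge(1-o(1))\ln(1/\epsilon)/\ln(1/\theta)$ as $\epsilon\to0$. This is twice the optimum.

## V. Multi-Shot Communications

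**Theorem 2.** *Fix $q$ and $T\ge1$, and let $K/N$ lie in a fixed compact subset of $(0,T)$. All statements of Theorem 1 and Corollary 1 hold for $T$ shots, with*
$$\gamma_0=H_{q^T}^{-1}\!\Big(\frac{K}{NT}\Big),\qquad\theta=1-\frac{q^T\gamma_0}{q^T-1}.$$

*Proof.* Appendices A–D are written for general $T$. The proof of Corollary 1 uses only (3). ∎

Concavity gives $H_Q(x)\ge x$ on $[0,1-1/Q]$, so $\gamma_0\le R/T$. The earlier bound $TH_q^{-1}(R/T)$ decays only as $R/\log_qT$. For $q=2$, $R=1/2$ and $T=2$, the two values are about $0.074$ and $0.083$.

## VI. Conclusions

For a fixed field, a fixed ratio $K/N$ and $L\gg\log N$, the worst-case excess computation cost at a fixed communication budget $\Delta$ has order $\theta^{2\Delta}$. In coding terms, the least normalized covering radius of a long parity-check matrix with average row weight at most $\Delta$ is $\gamma_0+\Theta(\theta^{2\Delta})$.

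The constants $c$ and $C$ in (3) do not match, so the $O(1)$ term in Corollary 1 remains open. The bounds also leave open the case $L=O(\log N)$, and the case in which $L$ and $\Delta$ are both proportional to $N$. Particular demand matrices can be cheaper than the worst case.

## Appendix A: Proof of the Converse in Theorems 1 and 2

Let $\mu$ be the law of a block that is set to zero with probability $\theta$ and is otherwise uniform on $\mathbb F^T$. Then $\mu(\mathbf 0)=1-\gamma_0$. For $\mathbf x\sim\mu^n$ and any row vector $\mathbf h$,
$$\mathbb E\,\psi(\mathbf{hx})=\theta^{\|\mathbf h\|}.\tag{4}$$
Set
$$p=\min\Big\{\frac12,\frac{\ln(1/\theta)}{4\ln Q}\Big\},\qquad c_0=\frac{p(1-\theta)^2}{52q^2}.$$
For $\mathbf H\in\mathbb F^{m\times nT}$ with rows $\mathbf h_1,\dots,\mathbf h_m$, define
$$g_{\mathbf H}(\mathbf s)=q^m\,\mathbb P(\mathbf{Hx}=\mathbf s),\qquad\Phi(\mathbf H)=-\ln\mathbb E_{\mathbf s}\,g_{\mathbf H}^{1-p},\qquad\beta(\mathbf H)=\sum_{k=1}^m\theta^{2\|\mathbf h_k\|}.$$
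Thus $\Phi/p$ is the Rényi divergence of order $1-p$ of the syndrome law from the uniform law.

**Lemma 1.** *Every matrix $\mathbf H$ satisfies $\Phi(\mathbf H)\ge c_0\beta(\mathbf H)$.*

*Proof.* See Appendix B. ∎

Let $b=\ln\frac{(Q-1)(1-\gamma_0)}{\gamma_0}>0$. We have $\mu^N(\mathbf e)=(1-\gamma_0)^Ne^{-b\|\mathbf e\|}$, and (2) gives $q^K=(1-\gamma_0)^{-N}e^{b\gamma_0N}$. Keeping only the contribution of a coset leader, we obtain
$$g_{\mathbf D}(\mathbf s)\ge\exp\big(-b(\kappa_{\mathbf D}(\mathbf s)-\gamma_0N)\big).\tag{5}$$

If $\omega(\mathbf D)\le\Delta K$, convexity gives $\beta(\mathbf D)\ge K\theta^{2\Delta}$. By Lemma 1, (5) and Markov's inequality, the fraction of syndromes with $\kappa_{\mathbf D}(\mathbf s)\le\gamma N$ is at most
$$\exp\big((1-p)b(\gamma-\gamma_0)N-c_0K\theta^{2\Delta}\big).\tag{6}$$

The number $J$ of such matrices $\mathbf D$ is at most $\min\{(qKNT)^{\Delta K},q^{KNT}\}$. Hence $\ln J=O(N\min\{\Delta\ln N,N\})$. Choose $\gamma$ so that
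$$(1-p)b(\gamma-\gamma_0)N=c_0K\theta^{2\Delta}-\frac{\ln J+N}{L}.$$
The columns of a uniform $\mathbf F$ are independent uniform syndromes. By (6) and a union bound over $\mathbf D$,
$$\mathbb P\big(\gamma^*(\mathbf F,\Delta)\le\gamma\big)\le Je^{-\ln J-N}=e^{-N}.$$
This gives the lower bound in (3). ∎

## Appendix B: Proof of Lemma 1

We use two elementary facts.

First, averaging a density can only increase $\mathbb E_{\mathbf s}g^{1-p}$, by Jensen's inequality. This applies to taking marginals, so deleting rows cannot increase $\Phi$.

Second, let $\mathbf H'$ be obtained by deleting a set $B$ of blocks of columns. Then $g_{\mathbf H}$ is a mixture of $Q^{|B|}$ translates of $g_{\mathbf H'}$. The function $u\mapsto u^{1-p}$ is subadditive, and the $(1-p)$th powers of the mixture weights sum to at most $Q^{p|B|}$. Therefore
$$\Phi(\mathbf H)\ge\Phi(\mathbf H')-p|B|\ln Q.\tag{7}$$

Suppose that the lemma fails, and take a counterexample $\mathbf H$ with $m+n$ minimal. Both sides vanish when $m=0$, so $m\ge1$. Let $S_k$ be the set of nonzero blocks of row $k$, and put
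$$\beta_k=\theta^{2|S_k|},\qquad v(i)=c_0\sum_{k:\,i\in S_k}\beta_k.$$
Let $v_{k,1}\ge v_{k,2}\ge\cdots$ list the values $v(i)$ for $i\in S_k$, followed by zeros.

**Step 1: Choosing a row.** We use minimality to show that the supports are well spread, in the spirit of the sunflower argument of [17].

Draw $k$ with probability $\beta_k/\beta(\mathbf H)$. Fix $\eta>0$, and let $B=\{i:v(i)>\eta\}$ and $n_k=|S_k\cap B|$. If $B\ne\emptyset$, minimality and (7) give
$$c_0\sum_k\beta_k\theta^{-2n_k}-p|B|\ln Q\le\Phi(\mathbf H)<c_0\sum_k\beta_k.$$
Also $\eta|B|\le\sum_{i\in B}v(i)=c_0\sum_k\beta_kn_k$.

Put $X=\theta^{-n_k}\ge1$ and $y=(\mathbb EX^2)^{1/2}$. The choice of $p$ gives $pn_k\ln Q\le\ln X\le X-1$. Hence, whether or not $B$ is empty,
$$y^2-1\le\frac{p\ln Q}{\eta}\,\mathbb En_k\le\frac{\mathbb EX-1}{\eta}\le\frac{y-1}{\eta}.$$
Either $y=1$, in which case every $n_k$ is zero, or $y\le1/\eta$. In both cases, for $j\ge1$,
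$$\mathbb P(v_{k,j}>\eta)=\mathbb P(n_k\ge j)\le\min\{1,\theta^{2j}/\eta^2\}.$$
Integrating over $\eta$ gives $\mathbb Ev_{k,j}\le2\theta^j$. So some row $k$ satisfies
$$\sum_{j\ge1}\theta^{-j/2}\sum_{l\ge j}v_{k,l}\le\frac{2\sqrt\theta}{(1-\theta)(1-\sqrt\theta)}\le\frac4{(1-\theta)^2}.\tag{8}$$
Fix this row. Write $S_k=\{i_1,\dots,i_d\}$ with $v(i_j)=v_{k,j}$, and let $\mathbf G$ be $\mathbf H$ without row $k$.

**Step 2: A moment bound.** For $0\le j\le d$, let $V_j$ be the span of the columns of $\mathbf G$ in blocks $i_{j+1},\dots,i_d$. Let $g_j(\mathbf s)$ be the average of $g_{\mathbf G}$ over $\mathbf s+V_j$, and put $\Phi_j=-\ln\mathbb E_{\mathbf s}g_j^{1-p}$. Then
$$g_d=g_{\mathbf G},\qquad g_j\le Qg_{j-1},\qquad\Phi_0\le\dots\le\Phi_d=\Phi(\mathbf G)\le\Phi(\mathbf H).$$

For $1\le j\le d$, let $\mathbf H^{(j)}$ consist of the rows of $\mathbf H$ that avoid blocks $i_j,\dots,i_d$. Row $k$ is not among them. Vectors in $V_{j-1}$ vanish on these rows, so $g_{\mathbf H^{(j)}}$ is a marginal of $g_{j-1}$. By minimality,
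$$\Phi_{j-1}\ge\Phi(\mathbf H^{(j)})\ge c_0\beta(\mathbf H^{(j)})\ge c_0\beta(\mathbf H)-\sum_{l\ge j}v_{k,l}.$$
Since $\Phi_j\le\Phi(\mathbf H)<c_0\beta(\mathbf H)$, it follows that
$$\Phi_j-\Phi_{j-1}\le\sum_{l\ge j}v_{k,l}.\tag{9}$$

Every $g_j$ vanishes where $g_0$ does, so from now on we work on the set $\{g_0>0\}$. Let $\tilde{\mathbb E}$ denote expectation under the law proportional to $g_0^{1-p}$, and set $Z_j=g_j/g_0$. This law is uniform on each coset of $V_0$. Consequently $(Z_j)$ is a martingale, with
$$Z_0=1,\qquad0\le Z_j\le Q^j,\qquad\tilde{\mathbb E}Z_j^{1-p}=e^{\Phi_0-\Phi_j}.$$

The function $z^{1+p}+3Q^{2pj}z^{1-p}$ is concave on $[0,Q^j]$, because $1+p\le3(1-p)$. Jensen's inequality and $Q^{2p}\le\theta^{-1/2}$ give
$$\tilde{\mathbb E}Z_j^{1+p}-\tilde{\mathbb E}Z_{j-1}^{1+p}\le3Q^{2pj}\big(e^{\Phi_0-\Phi_{j-1}}-e^{\Phi_0-\Phi_j}\big)\le3\theta^{-j/2}(\Phi_j-\Phi_{j-1}).$$
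Summing over $j$ and using (8) and (9), we get
$$\tilde{\mathbb E}Z_d^{1+p}\le\frac{13}{(1-\theta)^2}.\tag{10}$$

**Step 3: Restoring the row.** Define $\chi(\mathbf s)=\mathbb E[\psi(\mathbf h_k\mathbf x)\mid\mathbf{Gx}=\mathbf s]$, with $\chi=0$ where $g_{\mathbf G}=0$. The value $g_0(\mathbf{Gx})$ does not depend on the blocks of $\mathbf x$ in $S_k$. It is therefore independent of $\mathbf h_k\mathbf x$, and (4) gives
$$\mathbb E_{\mathbf s}[g_0^{-p}g_{\mathbf G}\chi]=\mathbb E[g_0(\mathbf{Gx})^{-p}\psi(\mathbf h_k\mathbf x)]=\theta^d\,\mathbb E_{\mathbf s}[g_0^{-p}g_{\mathbf G}]=\theta^de^{-\Phi_0}.$$
By the Cauchy–Schwarz inequality,
$$\theta^{2d}e^{-2\Phi_0}\le\mathbb E_{\mathbf s}[g_{\mathbf G}^{1-p}|\chi|^2]\ \mathbb E_{\mathbf s}[g_0^{-2p}g_{\mathbf G}^{1+p}].$$
The last factor equals $e^{-\Phi_0}\tilde{\mathbb E}Z_d^{1+p}$. From (10) and $\Phi_0\le\Phi(\mathbf G)$, we obtain
$$\mathbb E_{\mathbf s}[g_{\mathbf G}^{1-p}|\chi|^2]\ge\frac{(1-\theta)^2}{13}\,\beta_k\,e^{-\Phi(\mathbf G)}.\tag{11}$$

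Write $g_{\mathbf H}(\mathbf s,t)=g_{\mathbf G}(\mathbf s)u_{\mathbf s}(t)$, where $u_{\mathbf s}(t)=q\,\mathbb P(\mathbf h_k\mathbf x=t\mid\mathbf{Gx}=\mathbf s)\in[0,q]$. For uniform $t\in\mathbb F$, we have $\mathbb E_tu_{\mathbf s}=1$ and $\chi(\mathbf s)=\mathbb E_t[(u_{\mathbf s}(t)-1)\psi(t)]$. Thus $\mathbb E_t(u_{\mathbf s}-1)^2\ge|\chi(\mathbf s)|^2$. On $[0,q]$, Taylor's theorem gives
$$u^{1-p}\le1+(1-p)(u-1)-\frac p{4q^2}(u-1)^2.$$
Combining these facts with (11),
$$e^{-\Phi(\mathbf H)}\le e^{-\Phi(\mathbf G)}-\frac p{4q^2}\,\mathbb E_{\mathbf s}[g_{\mathbf G}^{1-p}|\chi|^2]\le e^{-\Phi(\mathbf G)}(1-c_0\beta_k).$$
By minimality, $\Phi(\mathbf H)\ge\Phi(\mathbf G)+c_0\beta_k\ge c_0\beta(\mathbf H)$. This is a contradiction. ∎

## Appendix C: Proof of Achievability in Theorems 1 and 2

**Lemma 2.** *There are constants $C_1,d_0$ with the following property. For an integer $d\ge d_0$, let*
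$$\sigma=\theta^{2d},\qquad n=\lceil\sigma^{-1}\ln(1/\sigma)\rceil,\qquad k=\lceil(1+2\sigma)Rn\rceil.$$
*Then some $\mathbf H\in\mathbb F^{k\times nT}$ has at most $d+C_1$ nonzero entries per row and satisfies*
$$\mathbb E_{\mathbf s}\,\kappa_{\mathbf H}(\mathbf s)\le(\gamma_0+C_1\sigma)n.$$

*Proof.* See Appendix D. ∎

Enlarge $d_0$ so that $\sigma\le1/2$ and $k\le nT$ whenever $d\ge d_0$. Let $\sigma_N=\sqrt{4T\ln N/N}$. Take the largest integer $d$ with $d\le\Delta-C_1-1$ and $\theta^{2d}\ge\sigma_N$. Then
$$\sigma=\theta^{2d}=O(\theta^{2\Delta}+\sigma_N).$$
If $d<d_0$, the right side of (3) exceeds $1$ for a large enough $C$. It then suffices to serve each user through its own server–shot pair, which is possible because $K\le NT$.

Otherwise, take $\mathbf H$ from Lemma 2, put $m=\lceil K/k\rceil$, and form the following matrix with $m$ block rows:
$$\mathbf D'=\begin{bmatrix}\mathbf H&&&\mathbf I_k\\&\ddots&&\vdots\\&&\mathbf H&\mathbf I_k\end{bmatrix}.$$
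Each of the last $k$ columns belongs to a separate server, whose other shots are unused. This is a parity-check variant of the extended direct sum of Graham and Sloane [15]. Every row has weight at most $d+C_1+1\le\Delta$.

Let $(\mathbf s_1,\dots,\mathbf s_m)$ be any syndrome. If $\mathbf z\in\mathbb F^k$ is uniform, then so is each $\mathbf s_j-\mathbf z$. Hence some $\mathbf z$ satisfies
$$\sum_{j=1}^m\kappa_{\mathbf H}(\mathbf s_j-\mathbf z)\le(\gamma_0+C_1\sigma)mn.$$
Use $\mathbf z$ on the last $k$ columns, and a coset leader of $\mathbf s_j-\mathbf z$ on the $j$th copy of $\mathbf H$. This shows that $\mathbf D'$ has covering radius at most $(\gamma_0+C_1\sigma)mn+k$.

It remains to count servers. Since $\sigma\ge\sigma_N\ge1/N$,
$$n+k\le4T\sigma^{-1}\ln N\le\sigma N,\qquad mn+k\le\frac N{1+2\sigma}+n+k\le N.$$
Keep the first $K$ rows of $\mathbf D'$, and add zero blocks to reach $N$ servers. Neither operation increases the covering radius. The resulting $\mathbf D$ serves every demand with $\gamma\le\gamma_0+(C_1+1)\sigma$, which gives the upper bound in (3). ∎

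## Appendix D: Proof of Lemma 2

We impose random parity checks one at a time and track the number of low-weight solutions. Throughout, $d$ is sufficiently large. In particular,
$$e^{-\sigma n}\le\sigma,\qquad n\le\sigma^{-2},\qquad Rn\le k\le nT.$$
Write $\nu=nT$, $C_2=q(e^{3/\theta^2}+1)$ and $a=2C_2T+1$. For $\mathbf z\in\mathbb F^\nu$, define
$$\phi(\mathbf z)=1-\frac{q\,\omega(\mathbf z)}{(q-1)\nu}=\mathbb E_{u,j}\,\psi(uz_j),$$
where $u\in\mathbb F\setminus\{0\}$ and $j\in[\nu]$ are uniform.

**Step 1: The candidate solutions.** Let $w=\lceil(\gamma_0+C_3\sigma)n\rceil$, with the constant $C_3$ chosen below. Let $\mathbf x$ have $n$ independent blocks, each zero with probability $1-w/n$ and otherwise uniform among the nonzero blocks.

For fixed $\mathbf z$, the variable $\phi(\mathbf z-\mathbf x)$ is an average of $n$ independent terms in $[-1,1]$. Its mean is $\theta'\phi(\mathbf z)$, where $\theta'=1-Qw/((Q-1)n)=\theta+O(\sigma)$. Hoeffding's inequality gives
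$$\mathbb P\big(|\phi(\mathbf z-\mathbf x)-\theta'\phi(\mathbf z)|>y\big)\le2e^{-ny^2/2}.\tag{12}$$
Define
$$\mathcal B=\{\mathbf x:\|\mathbf x\|=w,\ |\phi(\mathbf x)-\theta|\le1/d\}.$$
Since $\mathbb P(\|\mathbf x\|=w)\ge1/(n+1)$, inequality (12) gives $\mathbb P(\mathcal B)\ge1/(2n)$. Each element of $\mathcal B$ has probability $Q^{-nH_Q(w/n)}$. As $H_Q'$ is bounded away from zero near $\gamma_0$, we can fix $C_3$ so that
$$|\mathcal B|\ge\frac{Q^{nH_Q(w/n)}}{2n}\ge q^ke^{(2a+12)\sigma n}.\tag{13}$$

Call an ordered pair $(\mathbf x,\mathbf x')\in\mathcal B^2$ *bad* if $|\phi(\mathbf x-\mathbf x')-\theta^2|>3/d$. For $\mathbf x\in\mathcal B$ we have $|\theta'\phi(\mathbf x)-\theta^2|\le2/d$. So, by (12), each $\mathbf x\in\mathcal B$ has at most
$$4ne^{-n/(2d^2)}|\mathcal B|\tag{14}$$
bad partners.

**Step 2: The random matrix.** We first need a standard unique-neighbor expander (cf. [16]). There are a constant $\xi_*>0$ and a matrix $\mathbf A\in\{0,1\}^{k\times\nu}$ of row weight $O(1)$ such that
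$$\omega(\mathbf{Az})\ge2\omega(\mathbf z)\qquad\text{whenever }\omega(\mathbf z)\le\xi_*\nu.\tag{15}$$

To see this, give each row $\lceil12\nu/k\rceil$ sockets. Let each column take six random sockets, with no socket used twice. Put a $1$ wherever a column holds a socket of a row.

Reveal the $6t$ sockets of a given set of $t$ columns in sequence. Each falls in a row already revealed with conditional probability at most $12t/k$. If fewer than $2t$ do so, then at least $2t$ rows are hit exactly once, which gives (15) for vectors with that support. The probability that some set of size $t$ fails is at most $\binom\nu t2^{6t}(12t/k)^{2t}$. For a small enough $\xi_*$, this is at most $3^{-t}$ for all $t\le\xi_*\nu$. These bounds sum to less than one, so $\mathbf A$ exists.

Fix $\mathbf A$ and let $\mathbf H=\mathbf A+\mathbf G$, where the rows of $\mathbf G$ are independent. Each row of $\mathbf G$ is a sum of $d$ independent vectors, each having one uniform nonzero entry in a uniform position. The rows $\mathbf h_i$ of $\mathbf H$ have weight at most $d+O(1)$. For $u\ne0$,
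$$|\mathbb E\,\psi(u\mathbf h_i\mathbf z)|=|\phi(\mathbf z)|^d,\qquad\text{and hence}\qquad\mathbb P(\mathbf h_i\mathbf z=0)\le\frac{1+(q-1)|\phi(\mathbf z)|^d}q.\tag{16}$$

Let $\mathbf s\in\mathbb F^k$ be uniform and independent of $\mathbf H$. For $0\le i\le k$, let $\mathbf H_i$ consist of the first $i$ rows, and set
$$\mathcal X_i=\{\mathbf x\in\mathcal B:\mathbf h_l\mathbf x=s_l\text{ for all }l\le i\},\qquad M_i=|\mathcal B|q^{-i}.$$
Let $Y_i$ be the number of bad pairs in $\mathcal X_i^2$.

**Step 3: Few bad pairs survive.** We claim that
$$\mathbb EY_i\le4M_i^2e^{-(2a+12)\sigma n}.\tag{17}$$
We have $\mathbb EY_i=q^{-i}\sum\mathbb P(\mathbf H_i(\mathbf x-\mathbf x')=\mathbf 0)$, where the sum is over bad pairs. Fix $\mathbf x$, and write $\mathbf z=\mathbf x-\mathbf x'$ and $\xi=\omega(\mathbf z)/\nu$. Let $\xi_0=1/(6qd^2)$. Choose a constant $\xi_1\in(0,1/2]$ such that $T\xi\ln(eq/\xi)\le R/8$ on $(0,\xi_1]$. We split the sum over $\mathbf x'$ into three ranges.

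*Case 1: $\xi\le\xi_0/2$.* Let $N_0$ count the vectors of weight at most $\xi_0\nu$ in the kernel of $\mathbf H$, including zero. By (15), such a vector of weight $t$ requires $2t$ specified rows of $\mathbf G$ to meet its support. Therefore
$$\mathbb EN_0\le1+\sum_{1\le t\le\xi_0\nu}\Big(\frac{eq\nu}t\Big)^t\Big(\frac{dt}\nu\Big)^{2t}\le2.$$
The vectors $\mathbf z$ in this range with $\mathbf H_i\mathbf z=\mathbf 0$ give at most $q^{k-i}$ values of $\mathbf{Hz}$. Taking differences shows that each value occurs at most $N_0$ times. This range contributes at most $2q^{k-i}$.

*Case 2: $\xi_0/2<\xi\le\xi_1$.* Here $0\le\phi(\mathbf z)\le e^{-\xi}$. By (16),
$$\mathbb P(\mathbf H_i\mathbf z=\mathbf 0)\le q^{k-i}\Big(\frac{1+(q-1)e^{-d\xi}}q\Big)^k\le q^{k-i}e^{-\frac{Rn}4\min\{1,d\xi\}}.$$
The number of vectors of weight $\xi\nu$ is at most
$$(eq/\xi)^{\xi\nu}\le e^{\frac{Rn}8\min\{1,d\xi\}}.$$
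For $\xi\ge1/d$ this follows from the choice of $\xi_1$. For smaller $\xi$ it follows from $\ln(eq/\xi)=O(\ln d)$. Summing over weights, this range contributes at most $q^{k-i}\nu e^{-Rn/(96qd)}\le q^{k-i}$.

*Case 3: $\xi>\xi_1$.* Here $\phi(\mathbf z)\le1-\xi_1$. The triangle inequality for $\omega$ gives $\phi(\mathbf z)\ge\phi(\mathbf x)+\phi(\mathbf x')-1\ge\theta-1$. Thus $|\phi(\mathbf z)|\le\zeta$ for a constant $\zeta<1$. By (14) and (16), this range contributes at most
$$4nM_i\exp\Big(-\frac n{2d^2}+kq\zeta^d\Big)\le M_ie^{-(2a+12)\sigma n}.$$

By (13), $q^{k-i}\le M_ie^{-(2a+12)\sigma n}$. Adding the three ranges and summing over $\mathbf x$ proves (17).

**Step 4: The effect of one check.** Call stage $i$ *good* if
$$|\mathcal X_i|\ge M_ie^{-a\sigma n}\qquad\text{and}\qquad Y_i\le M_i^2e^{-(2a+8)\sigma n}.\tag{18}$$
At a good stage, the fraction of bad pairs in $\mathcal X_i^2$ is at most $\sigma^8$.

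Condition on the first $i<k$ rows and syndrome entries, and suppose that stage $i$ is good. We show that $\rho_{i+1}=q|\mathcal X_{i+1}|/|\mathcal X_i|$ satisfies
$$\mathbb E\rho_{i+1}=1,\qquad\mathbb E(\rho_{i+1}-1)^2\le C_2\sigma,\qquad\mathbb P(\rho_{i+1}<1/2)=O(\sigma^3).\tag{19}$$

Let $\chi_u$ be the average of $\psi(u\mathbf h_{i+1}\mathbf x)$ over $\mathbf x\in\mathcal X_i$. Then
$$\rho_{i+1}=1+\sum_{u\ne0}\psi(-us_{i+1})\chi_u,$$
which gives the first claim. Let $\mathbf x_1,\mathbf x_2,\dots$ be independent and uniform on $\mathcal X_i$. Expanding the power and using (16), we get
$$\mathbb E|\chi_u|^{2r}\le\mathbb E\,|\phi(\mathbf x_1-\mathbf x_2+\dots+\mathbf x_{2r-1}-\mathbf x_{2r})|^d.\tag{20}$$
For $r=1$, the right side is at most $(\theta^2+3/d)^d+\sigma^8\le C_2\sigma/q$. Parseval's identity in $s_{i+1}$ now gives the second claim.

For the third claim, we first show that for every fixed $\mathbf z$, either choice of sign, and $\mathbf x$ uniform on $\mathcal X_i$,
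$$\mathbb P\big(|\phi(\mathbf z\pm\mathbf x)-\theta\phi(\mathbf z)|>3/\sqrt d\big)\le2\sqrt d\,\sigma^4.\tag{21}$$
Since $\phi$ is even, it suffices to treat the minus sign. Put $\Psi(\mathbf x)=(\psi(ux_j))_{u\ne0,\,j\in[\nu]}$, and normalize the inner product so that $\langle\Psi(\mathbf x),\Psi(\mathbf x')\rangle=\phi(\mathbf x-\mathbf x')$. Let $\bar\Psi(\mathbf x)=\Psi(\mathbf x)-\theta\Psi(\mathbf 0)$. Then
$$\langle\bar\Psi(\mathbf x),\Psi(\mathbf z)\rangle=\phi(\mathbf z-\mathbf x)-\theta\phi(\mathbf z),$$
$$\langle\bar\Psi(\mathbf x),\bar\Psi(\mathbf x')\rangle=\phi(\mathbf x-\mathbf x')-\theta\phi(\mathbf x)-\theta\phi(\mathbf x')+\theta^2.$$
The second expression is always at most $4$. It is at most $5/d$ for pairs in $\mathcal B^2$ that are not bad.

Suppose that the first expression exceeds $3/\sqrt d$ on a fraction $\alpha>0$ of $\mathcal X_i$. Since $\Psi(\mathbf z)$ is a unit vector, the average of $\bar\Psi$ over this subset has squared length at least $9/d$. Expanding the square shows that it is at most $5/d+4\sigma^8/\alpha^2$. Hence $\alpha\le\sqrt d\,\sigma^4$. The same argument applies below $-3/\sqrt d$, which proves (21).

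Apply (21) eight times, starting from $\mathbf z=\mathbf 0$. Then (20) with $r=4$ gives
$$\mathbb E|\chi_u|^8\le(\theta^8+24/\sqrt d)^d+16\sqrt d\,\sigma^4\le2\sigma^3.$$
If $\rho_{i+1}<1/2$, then $|\chi_u|>1/(2q)$ for some $u\ne0$. Markov's inequality completes the proof of (19).

**Step 5: A solution survives.** Let $\tau$ be the first $i\in\{0,\dots,k\}$ such that stage $i$ is not good, or $i\ge1$ and $\rho_i<1/2$. Put $\tau=\infty$ if there is no such $i$. There are three ways to have $\tau\le k$.

First, the bound on $Y_\tau$ in (18) may fail. By (17) and a union bound, this has probability at most $4(k+1)\sigma^4=O(\sigma^2)$.

Second, we may have $\rho_\tau<1/2$. By (19), this has probability $O(k\sigma^3)=O(\sigma)$.

Third, the bound on $|\mathcal X_\tau|$ may fail while $\rho_1,\dots,\rho_\tau\ge1/2$. Define
$$\Lambda=\prod_{i=1}^{\min\{\tau,k\}}\rho_i^{-1}\,\mathbf 1\{\rho_i\ge1/2\},$$
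where a factor is zero if $\rho_i<1/2$. Each factor is at most $1-(\rho_i-1)+2(\rho_i-1)^2$. Conditioning successively and using (19), we obtain
$$\mathbb E\Lambda\le(1+2C_2\sigma)^k\le e^{(a-1)\sigma n}.$$
In the third case $\Lambda=M_\tau/|\mathcal X_\tau|>e^{a\sigma n}$. This has probability at most $e^{-\sigma n}\le\sigma$.

It follows that $\mathbb P(\mathcal X_k=\emptyset)\le\mathbb P(\tau\le k)=O(\sigma)$. So, for some $\mathbf H$, all but a fraction $O(\sigma)$ of the syndromes have coset weight at most $w$. The image of this $\mathbf H$ is a subspace containing more than half of $\mathbb F^k$, and hence is all of $\mathbb F^k$. Every remaining syndrome therefore has coset weight at most $n$, and
$$\mathbb E_{\mathbf s}\kappa_{\mathbf H}(\mathbf s)\le w+O(\sigma n)=(\gamma_0+O(\sigma))n.\qquad∎$$

## Appendix E: Proof of Proposition 1

Fix $\mathbf D$ with $\omega(\mathbf D)\le\Delta K$ and column weights at most $t$. At least $K/(\Delta+1)$ rows have weight at most $\Delta$. Each of these meets at most $\Delta(t-1)$ other rows. A greedy choice therefore finds
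$$K'=\Big\lfloor\frac{\lambda N}{2\Delta^2t}\Big\rfloor$$
such rows with pairwise disjoint supports.

Let $\mathcal A$ be the set of syndromes that are nonzero on all the chosen rows. Its density is $(1-1/q)^{K'}\ge q^{-\lambda N/2}$. Under $\mathbf x\sim\mu^N$, the chosen checks are independent, and
$$\mathbb P(\mathbf{hx}\ne0)=(1-1/q)(1-\theta^{\|\mathbf h\|}).$$
The average of $g_{\mathbf D}$ over $\mathcal A$ is thus at most $e^{-K'\theta^\Delta}$. By Markov's inequality and (5), at least half of the syndromes in $\mathcal A$ satisfy
$$\kappa_{\mathbf D}(\mathbf s)\ge\gamma_0N+\frac{K'\theta^\Delta-\ln2}b.$$

A uniform $\mathbf F$ has no such column with probability at most $\exp(-q^{\lambda N/2}/2)$. This still tends to zero after a union bound over the at most $q^{KN}$ choices of $\mathbf D$. The proposition follows with $c'=1/(4b)$. ∎
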